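\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathsf{one}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}

\title{SETH lower bounds for decomposing long tensors over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang's algorithm tests whether a concise tensor of shape $n_0\ge\dots\ge n_{D-1}$ over a finite field $\F$ has rank $\le R$ in $O^*(|\F|^{\min\{R,\ \sum_{d\ge2}n_d\}+(R-n_0)\sum_{d\ne0}n_d})$ time. Assuming the randomized Strong Exponential Time Hypothesis (SETH), we rule out $O^*(|\F|^{(1-\eps)(R-n_0)\sum_{d\ne0}n_d})$ time for every fixed $\F$, $D\ge3$ and $\eps>0$. The bound holds with $n_1,\dots,n_{D-1}$ any fixed multiples of $n$, and with $R-n_0$ any positive constant or any rational power of $n$ up to $n^{1+\gamma}$, where $\gamma=\gamma(\F,\eps)>0$. For $D=3$, the top of this range also rules out such a speedup by pruning rules that take $|\F|^{O(R)}$ time. The first term of Yang's exponent can be removed, using exponential space, whenever $R>n_0$. It is optimal under SETH when $R=n_0$ and $n_1/n_2$ is a large constant. All our hard tensors are long, meaning $n_0=(1-o(1))\prod_{d\ne0}n_d$.
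\end{abstract}

\section{Introduction}
Let $\F$ be a finite field with $q$ elements, and let $D\ge3$. A \textit{rank-$R$ canonical polyadic decomposition (CPD)} writes a tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ as
\[T=\sum_{0\le r<R}\ \bigotimes_{0\le d<D}a_{d,r},\qquad a_{d,r}\in\F^{n_d},\]
and $\rk(T)$ is the least $R$ for which this can be done. For $D=3$, rank counts the multiplications needed by a bilinear algorithm, which is the main reason to search for CPDs by computer. Gaussian elimination makes any tensor \textit{concise}, so that its slices along each axis are linearly independent, and a concise tensor has rank at least its longest side. What remains is the following problem:

\begin{problem}
\label{cpd}
Given a concise $T\in\F^{n_0\times\dots\times n_{D-1}}$ and an integer $R\ge n_0\ge\dots\ge n_{D-1}$, decide whether $\rk(T)\le R$.
\end{problem}

We call $k:=R-n_0$ the \textit{excess}. Yang \cite{yang} solves Problem \ref{cpd} in polynomial space and time
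\begin{equation}
\label{eq:yang}
O^*\Big(q^{\min\{R,\ \sum_{d\ge2}n_d\}\ +\ k\sum_{d\ne0}n_d}\Big).
\end{equation}
The second term pays for trying every choice of $k$ extra rank-1 slices, and the first pays for testing one choice. Yang suggests that pruning or reordering the enumeration could speed it up.

We show that in the worst case, under the Strong Exponential Time Hypothesis (SETH, stated in Section \ref{notation}), the second term is optimal, including its leading constant.

\begin{theorem}
\label{thm:main}
Assume SETH, and fix $\F$ and $0<\eps<1$. There is a rational $0<\gamma<1$ such that the following holds for all integers $D\ge3$, $\lambda_1\ge\dots\ge\lambda_{D-1}\ge1$, $\kappa\ge1$ and every rational $0\le\theta\le1+\gamma$. No algorithm solves Problem \ref{cpd} in
\[O^*\Big(q^{(1-\eps)k\sum_{d\ne0}n_d}\Big)\]
time, even if restricted to inputs with $n_d=\lambda_dn$ for all $d\ne0$ and $k=\ceil{\kappa n^\theta}$, for some $n$.
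\end{theorem}

The case $\theta=0$ covers every constant $k\ge1$. For $\theta>0$, the exponent in \eqref{eq:yang} is $(1+o(1))k\sum_{d\ne0}n_d$, so Yang's algorithm matches the bound. The case $\theta>1$ takes the most work, but for $D=3$ it makes the exponent much larger than $R$, with this consequence:

\begin{corollary}
\label{cor:prune}
Assume SETH, and fix $\F$ and $0<\eps<1$. For some $\gamma'>0$, no algorithm solves Problem \ref{cpd} for $D=3$ in $q^{(1-\eps)k(n_1+n_2)+O(R^{1+\gamma'})}$ time.
\end{corollary}

Yang's thesis \cite{thesis} calls a pruning rule \textit{practical} if it takes $O^*(q^{O(R+\sum_dn_d)})$ time. By Corollary \ref{cor:prune}, unless SETH fails, no practical rule reduces the search to $q^{(1-\eps)k(n_1+n_2)}$ states on every input.

Two shorter arguments deal with the first term of \eqref{eq:yang}. It is needed when $k=0$, and otherwise it can be traded for space:

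\begin{theorem}
\label{thm:zero}
Assume SETH, and fix $\F$, $D\ge3$ and $0<\eps<1$. For some integer $\lambda$, no algorithm solves Problem \ref{cpd} in $O^*(q^{(1-\eps)\sum_{d\ge2}n_d})$ time, even if restricted to inputs with $k=0$, $n_2=\dots=n_{D-1}$ and $n_1=\lambda n_2$.
\end{theorem}

\begin{theorem}
\label{thm:alg}
If $k\ge1$, Problem \ref{cpd} can be solved deterministically in $O^*(q^{k\sum_{d\ne0}n_d})$ time and $O^*(q^{\sum_{d\ne0}n_d})$ space.
\end{theorem}

For example, take $n_0\times n\times n$ tensors over $\F_2$ and $R=n_0+3$. Up to polynomial factors, \eqref{eq:yang} gives time $2^{7n}$ and Theorem \ref{thm:alg} gives $2^{6n}$, while $2^{5.99n}$ would refute SETH.

All our hard inputs have $n_0=(1-o(1))\prod_{d\ne0}n_d$. The lower bounds therefore limit algorithms for arbitrary tensors. They do not exclude faster algorithms for cubical tensors, or for specific tensors such as matrix multiplication.

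\subsection{Prior work}
The closest earlier results, and the tools we borrow, are as follows:
\begin{itemize}
\item Exact search: Barbulescu, Detrey, Estibals and Zimmermann \cite{bdez} compute rank for $D=3$ by adjoining $k$ rank-1 matrices to the span of the slices, working modulo that span. Covanov \cite{covanov} accelerates this using symmetries. Theorem \ref{thm:alg} is their search with a lookup table added. The bound \eqref{eq:yang} improves on \cite{dfs}, and is still the one given in Yang's later work on pruning \cite{thesis,maxrank}.

\item Hardness: H{\aa}stad \cite{hastad} proved that tensor rank is NP-complete over finite fields; see \cite{shitov,ss} for other ground rings. Song, Woodruff and Zhong \cite{swz} obtain a lower bound of $2^{R^{1-o(1)}}$ from the Exponential Time Hypothesis, even for approximating rank. We know of no earlier lower bound that matches the exponent of a tensor rank algorithm including its constant.

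\item Reductions: covering the clauses of a formula by $k$ partial assignments, as we do in Section \ref{small}, is the method of Williams \cite{williams} and P\u{a}tra\c{s}cu and Williams \cite{pw}. Writing quadratic equations as linear conditions on a rank-1 matrix is standard.

\item Uniqueness of decompositions: we must prevent a CPD from spending its excess on violating our constraints. For this we use the splitting theorem, with which Lovitz and Petrov \cite{lp} generalized Kruskal's uniqueness theorem. For large $k$ we combine it with a counting argument.

\item Induced matchings: Alon, Moitra and Sudakov \cite{ams} partition nearly complete graphs into large induced matchings, and use this to schedule messages on a shared channel. Section \ref{large} uses their construction from codes to check many clauses with one rank-1 matrix.
\end{itemize}

\subsection{Notation}
\label{notation}
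\begin{itemize}
\item $O^*$ hides factors polynomial in the input size and $R$. In the lower bounds, other asymptotic notation may depend on all parameters that the theorems fix. Logarithms are in base 2.
\item In the lower bounds, algorithms may be randomized with bounded error. \textit{SETH} \cite{ip} says that for every $\eps>0$ there is a $w$ such that no such algorithm solves $w$-SAT on $\nu$ variables in $O^*(2^{(1-\eps)\nu})$ time.
\item $e_i$ is a standard basis vector. The \textit{weight} $|\alpha|$ of a vector is its number of nonzero coordinates.
\item $M_{A,B}$ is the submatrix of $M$ on rows $A$ and columns $B$, and $a_A$ is a subvector of $a$.
\item A linear space of tensors is \textit{rank-1 spanned} if it is the span of its elements of rank 1.
\item $\ex(W)$ is the minimum of $\dim W'-\dim W$ over all rank-1 spanned spaces $W'\supseteq W$.
\end{itemize}

\section{Matrix spaces}
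A tensor $T$ has rank $\le R$ exactly when its axis-0 slices lie in the span of at most $R$ rank-1 tensors. So if $T$ is concise and these slices span $W$, then
\begin{equation}
\label{eq:ex}
\rk(T)=n_0+\ex(W).
\end{equation}
Our first lemma lets us work with matrices, whatever the value of $D$, and ignore conciseness.

\begin{lemma}
\label{lift}
Let $W\subseteq\F^{p_1\times p_2}$ be a linear space, and let $n_1\ge\dots\ge n_{D-1}$ satisfy $p_1<n_1$ and $p_2\le\sum_{d\ge2}(n_d-1)$. In time polynomial in $\prod_{d\ne0}n_d$, we can construct a concise $T\in\F^{n_0\times\dots\times n_{D-1}}$ with $n_0=\prod_{d\ne0}n_d-\operatorname{codim}W\ge n_1$ and $\rk(T)=n_0+\ex(W)$.
\end{lemma}
\begin{proof}
Index each axis from 0. Select $p_1$ nonzero indices $i_1$, and $p_2$ tuples $(i_2,\dots,i_{D-1})$ that each have exactly one nonzero component. Reading the selected entries defines a surjection $\pi:\F^{n_1\times\dots\times n_{D-1}}\to\F^{p_1\times p_2}$.

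The map $\pi$ sends rank-1 tensors to matrices of rank $\le1$. Every rank-1 matrix is the image of some $\bigotimes_{d\ge1}a_d$: take $(a_d)_0=1$ for $d\ge2$, and copy the two factors of the matrix into the selected positions. Also, $\ker\pi$ is spanned by standard basis tensors. Hence both images and preimages under $\pi$ preserve being rank-1 spanned, and $\ex(\pi^{-1}(W))=\ex(W)$.

Let the axis-0 slices of $T$ be a basis of $\pi^{-1}(W)$. This space contains every standard basis tensor with $i_1=0$, and every one with $i_2=\dots=i_{D-1}=0$. So $T$ is concise and $n_0\ge n_1$. Now apply \eqref{eq:ex}.
\end{proof}

The second lemma shows that linear equations with suitable slack entries have a rank-1 spanned solution space.

\begin{lemma}
\label{slack}
Fix a set of rows $\Sigma$, a column $*$, and a set $\mathcal Z$ of positions outside the rows $\Sigma$. Let $\phi$ be a linear map from matrices to $\F^\Sigma$ that depends only on positions $(i,j)$ with $i\notin\Sigma$, $j\ne *$ and $(i,*)\notin\mathcal Z$. Then
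\[J:=\{M:\ M\textrm{ vanishes on }\mathcal Z,\ M_{\Sigma,*}=\phi(M)\}\]
is rank-1 spanned.
\end{lemma}
\begin{proof}
$J$ is spanned by the matrices $e_i\otimes e_j+\sigma\otimes e_*$, where $(i,j)\notin\mathcal Z\cup(\Sigma\times\{*\})$ and $\sigma:=\phi(e_i\otimes e_j)$ is viewed as a vector supported on $\Sigma$. If $\sigma=0$, this matrix has rank 1. Otherwise, write it as
\[(e_i+\sigma)\otimes(e_j+e_*)-e_i\otimes e_*-\sigma\otimes e_j.\]
The last two terms lie in $J$ by the assumptions on $\phi$ and $\mathcal Z$, and therefore so does the first.
\end{proof}

\section{Reductions}
We first transfer SETH to $\F$. A \textit{clause} is a nonempty disjunction of literals $x\ne\alpha$, where $\alpha\in\F$ and the variables $x$ are distinct and range over $\F$. A \textit{$(w,\Delta)$-formula} is a conjunction of clauses, with at most $w$ literals per clause and at most $\Delta$ clauses per variable.

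\begin{lemma}
\label{seth}
Assume SETH. For every $0<\eps<1$ there are $w,\Delta$ such that satisfiability of $(w,\Delta)$-formulas on $\nu$ variables cannot be decided in $O^*(q^{(1-\eps)\nu})$ time.
\end{lemma}
\begin{proof}
Take the width $w_0$ that SETH gives for $\eps/2$. The sparsification lemma \cite{ipz,ip} rewrites a $w_0$-CNF on $\nu_0$ variables, in $O^*(2^{\eps\nu_0/4})$ time, as a disjunction of at most $2^{\eps\nu_0/4}$ $w_0$-CNFs on the same variables, in each of which every variable occurs $O(1)$ times.

Choose positive integers $a,b$ with $2^a\le q^b\le2^{(1+\eps/4)a}$. Encode each block of $a$ Boolean variables by $b$ variables over $\F$, through a fixed surjection $\F^b\to\{0,1\}^a$. A Boolean clause then forbids some assignments to at most $w_0b$ new variables, and we write one clause for each of these. The results are $(w,\Delta)$-formulas on $b\ceil{\nu_0/a}$ variables, for constants $w,\Delta$. Deciding them in the stated time would contradict SETH, because $\eps/4+(1-\eps)(1+\eps/4)<1-\eps/2$.
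\end{proof}

\subsection{Zero excess}
We begin with Theorem \ref{thm:zero}, which shows how Lemma \ref{slack} is used. Take a formula from Lemma \ref{seth}, and write its $j$-th clause as $\bigvee_l(x_{jl}\ne\alpha_{jl})$. Our matrices have a row $\one$, a row $(j,l)$ for each literal, and a set $\Sigma$ of rows indexed by the clauses. They have columns $\one$ and $*$, and a column for each variable. Define
\[\phi(M)_j:=\sum_l\big(M_{(j,l),x_{jl}}-\alpha_{jl}M_{(j,l),\one}\big),\]
\[W:=\big\{M:\ M_{\one,*}=0,\ \ \phi(M)-M_{\Sigma,*}=M_{\one,\one}\cdot(1,\dots,1)\big\}.\]
The condition $M_{\one,\one}=0$ cuts out a subspace of codimension 1 in $W$, which is rank-1 spanned by Lemma \ref{slack}. So $\ex(W)=0$ if and only if $W$ contains some $a\otimes b$ with $a_\one=b_\one=1$. For such a matrix, membership in $W$ means
\[b_*=0\quad\textrm{and}\quad\forall j:\ \sum_la_{(j,l)}(b_{x_{jl}}-\alpha_{jl})=1.\]
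The latter equations can be solved for $a$ exactly when the assignment $x\mapsto b_x$ satisfies every clause. Thus $\ex(W)=0$ if and only if the formula is satisfiable.

There are at most $2\Delta\nu+1$ rows and exactly $\nu+2$ columns, and $\operatorname{codim}W=O(\nu)$. Apply Lemma \ref{lift} with $n_2=\dots=n_{D-1}=\ceil{\frac{\nu+2}{D-2}}+1$ and $n_1=3\Delta(D-2)n_2$. Since $\sum_{d\ge2}n_d=\nu+O(1)$, Theorem \ref{thm:zero} follows.

\subsection{Main construction}
\label{main}
For Theorem \ref{thm:main}, almost every coordinate of every factor of the $k$ extra rank-1 matrices must hold its own variable. We collect the variables in a matrix $X\in\F^{N\times k}$, where $N\approx\sum_{d\ne0}n_d$. The remaining rank-1 matrices of the decomposition will each inspect one linear combination of the columns of $X$, using only $o(N)$ further coordinates.

A \textit{probe system} describes these inspections. It consists of:
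\begin{itemize}
\item \textit{probes} $0\le i<r$, with \textit{labels} $c_i\in\F^k$ that span $\F^k$;
\item \textit{tasks} $0\le j<m$, where $m\ge1$;
\item a bit string describing each probe, and one describing each task;
\item a \textit{verifier}: a Boolean circuit with $s$ wires, whose input is the descriptions of one probe and one task. It accesses a vector $y\in\F^N$ through lookup gates, which take an index $p$ in binary and return $y_p$ in binary.
\end{itemize}
For $X\in\F^{N\times k}$, let $\Gamma(X)$ be the bipartite graph that joins probe $i$ to task $j$ when the verifier accepts them with $y=Xc_i$.

To recognize which probe a matrix belongs to, we give probe $i$ three \textit{tags}
\[\tau_\iota=u_\iota\otimes v_\iota\in\F^{g\times g},\qquad\iota=(i,o),\quad o\in\{0,1,2\}.\]
The tag with $o=0$ is \textit{active} and the other two are \textit{idle}. The tags are \textit{$K$-spread} if
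\[\forall\alpha\in\F^{3r}:\quad\rk\Big(\sum_\iota\alpha_\iota\tau_\iota\Big)\ge\min\{|\alpha|,K\}.\]
In that case any $K$ or fewer tags have independent left factors and independent right factors. If $K\ge2$, the tags are also linearly independent, and every rank-1 matrix in their span is a multiple of a tag. Define
\[V:=\spn\{\tau_\iota\},\qquad V_0:=\Big\{\sum_\iota\alpha_\iota\tau_\iota:\ \sum_{i,o}\alpha_{(i,o)}c_i=0\Big\}.\]
A \textit{rival} is a rank-1 spanned space $V'\ne V$ of $g\times g$ matrices with $\dim V'\le\dim V$. The tags form a \textit{frame} of side $g$ if they are 2-spread and no rival contains $V_0$.

\begin{lemma}
\label{embed}
Given a probe system, a frame of side $g$ for it, and a split $N=N_1+N_2$, we can construct in polynomial time a space $W\subseteq\F^{p_1\times p_2}$, with $p_d=N_d+O(g+\sqrt m+s\sqrt N)$ and $\operatorname{codim}W=O(g^2+m+s\sqrt N+N)$, such that:
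\begin{enumerate}[(a)]
\item if some $\Gamma(X)$ is connected, then $\ex(W)\le k$;
\item if $\ex(W)\le k$, then some $\Gamma(X)$ has no isolated vertex.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Equations for the verifier.} Introduce a variable for each wire. An ordinary gate becomes an equation of degree $\le2$ that determines its output from its inputs. For a lookup gate, split the index bits into two halves, and compute the indicator vectors $\xi,\zeta$ of their values using $O(\sqrt N)$ gates. View $y$ as a matrix $(y_{a,b})$ indexed by the halves, padded with zeros, and add the variables
\[z'_b=\sum_a\xi_ay_{a,b},\qquad z''=\sum_b\zeta_bz'_b.\]
Each bit of $z''$ is a fixed polynomial in $z''$, so it takes $O(1)$ more equations. Finally, equate the input wires with the descriptions and the output wire with 1.

Move all constants to the right-hand side. The verifier then accepts $(i,j)$ with $y$ if and only if
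\[\exists z\in\F^Z:\quad f(y,z)=\delta_i+\delta'_j.\]
There are $O(s\sqrt N)$ variables $z_\mu$ and $O(s\sqrt N)$ equations. The map $f$ does not depend on $i,j$, and it uses only monomials of the forms $z_\mu$, $z_\mu z_{\mu'}$ and $z_\mu y_p$.

\textit{Matrices for the tasks.} Identify the tasks with distinct edges of a bipartite graph on a vertex set $H$ of size $O(\sqrt m)$. Let $h_j\in\F^H$ be the indicator vector of the two ends of edge $j$, and put $\eta_j:=h_j\otimes h_j$. In $\sum_j\beta_j\eta_j$, the entry at edge $j$ is $\beta_j$, and entries joining distinct vertices on the same side are zero. If this symmetric matrix has rank 1, it is a multiple of some $h\otimes h$, and $h$ has at most one nonzero coordinate on each side. So the $\eta_j$ are independent, and every rank-1 matrix in their span is a multiple of one of them.

\textit{Definition of $W$.} Let $|G|=g$, let $\Lambda:=\{\one,\idle,*\}$, and split the coordinates of $y$ into sets $Y_1,Y_2$ of sizes $N_1,N_2$. Our matrices have
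\[\textrm{rows }G\sqcup\Lambda\sqcup H\sqcup Z\sqcup Y_1\sqcup\Sigma,\qquad\textrm{columns }G\sqcup\Lambda\sqcup H\sqcup Z\sqcup Y_2.\]
Obtain a linear map $\phi$ from $f$ by the substitutions
\[z_\mu\mapsto M_{\mu,\one},\qquad z_\mu z_{\mu'}\mapsto M_{\mu,\mu'},\qquad z_\mu y_p\mapsto\begin{cases}M_{p,\mu}&p\in Y_1\\M_{\mu,p}&p\in Y_2.\end{cases}\]
Append to $\phi$ the coordinates $M_{\mu,\one}-M_{\one,\mu}$ for $\mu\in Z$, and append zeros to $\delta_i,\delta'_j$. The set $\Sigma$ indexes the coordinates of $\phi$. We have $\phi(a\otimes b)=0$ whenever $a_Z=b_Z=0$. Also, if $a_\one=b_\one=1$, then
\begin{equation}
\label{eq:phi}
\phi(a\otimes b)=\delta_i+\delta'_j\quad\Leftrightarrow\quad a_Z=b_Z\ \textrm{ and }\ f\big((a_{Y_1},b_{Y_2}),a_Z\big)=\delta_i+\delta'_j.
\end{equation}

Let $\ell_\iota\in\F^\Lambda$ be $e_\one$ for active tags and $e_\one+e_\idle$ for idle tags. Let $U$ be the space of matrices $M$ that satisfy the following for some (necessarily unique) $\alpha\in\F^{3r}$ and $\beta\in\F^m$:
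\begin{align}
&M_{G,G}=\sum_\iota\alpha_\iota\tau_\iota,\qquad M_{H,H}=\sum_j\beta_j\eta_j,\qquad\sum_j\beta_j=\sum_i\alpha_{(i,0)};\label{c1}\\
&M_{G,\Lambda}=\sum_\iota\alpha_\iota\,u_\iota\otimes\ell_\iota,\qquad M_{\Lambda,G}=\sum_\iota\alpha_\iota\,\ell_\iota\otimes v_\iota;\label{c2}\\
&M_{\idle,H\cup Z}=0,\qquad M_{H\cup Z,\idle}=0;\label{c3}\\
&\phi(M)-M_{\Sigma,*}=\sum_i\alpha_{(i,0)}\delta_i+\sum_j\beta_j\delta'_j.\label{c4}
\end{align}
Write $y(M):=(M_{Y_1,\one},M_{\one,Y_2})$. Whenever $M_{G,G}=\sum_\iota\alpha_\iota\tau_\iota$, write $c(M):=\sum_{i,o}\alpha_{(i,o)}c_i$. Set
\[W:=\{M\in U:\ c(M)=0,\ y(M)=0\}.\]
Counting conditions gives the bound on $\operatorname{codim}W$. Every pair $(\alpha,\beta)$ with $\sum_\iota\alpha_\iota\tau_\iota\in V_0$ and $\sum_j\beta_j=\sum_i\alpha_{(i,0)}$ occurs in $W$: fill in the blocks named in \eqref{c1} and \eqref{c2}, solve \eqref{c4} for $M_{\Sigma,*}$, and leave all other entries zero.

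\textit{Proof of (a).} Suppose $\Gamma(X)$ is connected. The space $W_X:=\{M\in U:y(M)=Xc(M)\}$ contains $W$ with codimension $\le k$, so it suffices to show that $W_X$ is rank-1 spanned. For each probe $i$, put $y:=Xc_i$. Then $W_X$ contains
\begin{align*}
(u_\iota,\ell_\iota,h_j,z,y_{Y_1},0)&\otimes(v_\iota,\ell_\iota,h_j,z,y_{Y_2})&&\textrm{for $\iota=(i,0)$ and each edge $ij$, where }f(y,z)=\delta_i+\delta'_j;\\
(u_\iota,\ell_\iota,0,0,y_{Y_1},0)&\otimes(v_\iota,\ell_\iota,0,0,y_{Y_2})&&\textrm{for }\iota=(i,1),(i,2).
\end{align*}
Their pairs $(\alpha,\beta)$ are $(e_\iota,e_j)$ and $(e_\iota,0)$ respectively. Since $\Gamma(X)$ is connected, these pairs span the whole hyperplane $\sum_j\beta_j=\sum_i\alpha_{(i,0)}$.

It remains to span the subspace of $W_X$ on which $\alpha=0$ and $\beta=0$. This subspace is defined by $M_{\Sigma,*}=\phi(M)$ together with the vanishing of $y(M)$ and of the six blocks named in \eqref{c1}--\eqref{c3}. These vanishing positions avoid the rows $\Sigma$, and they meet column $*$ only in the rows $G$. The map $\phi$ reads neither column $*$ nor the rows $G\cup\Sigma$. So Lemma \ref{slack} applies.

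\textit{Proof of (b).} Let $W'\supseteq W$ be rank-1 spanned, with $\dim W'\le\dim W+k$. The blocks $M_{G,G}$ of the matrices in $W$ form $V_0$. So the blocks of the matrices in $W'$ form a rank-1 spanned space that contains $V_0$ and has dimension at most $\dim V_0+k=\dim V$. By the frame property, this space is $V$. We draw two conclusions:
\begin{itemize}
\item The map $c:W'\to\F^k$ is defined and surjective, so its kernel is exactly $W$. Since $y(\cdot)$ vanishes on $W$, there is an $X$ with $y(M)=Xc(M)$ for all $M\in W'$.
\item After scaling, every rank-1 matrix $M\in W'$ has $M_{G,G}$ equal to zero or to a tag, and every tag occurs.
\end{itemize}

Take any rank-1 matrices $M=a\otimes b$ and $M'=a'\otimes b'$ in $W'$ that carry the active tag $\iota$ and an idle tag $\iota'$ of the same probe $i$. Scale the factors so that $(a_G,b_G)=(u_\iota,v_\iota)$ and $(a'_G,b'_G)=(u_{\iota'},v_{\iota'})$. As $c(M)=c(M')$, the difference $M-M'$ lies in $W$, with $\alpha=e_\iota-e_{\iota'}$. We apply the conditions to it in turn.

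By \eqref{c2}, $u_\iota\otimes(b_\Lambda-\ell_\iota)=u_{\iota'}\otimes(b'_\Lambda-\ell_{\iota'})$. Since $u_\iota,u_{\iota'}$ are independent, $b_\Lambda=\ell_\iota$ and $b'_\Lambda=\ell_{\iota'}$. Symmetrically, $a_\Lambda=\ell_\iota$ and $a'_\Lambda=\ell_{\iota'}$. In particular, column $*$ is zero in both matrices.

Next, $a_\idle=b_\idle=0$ and $a'_\idle=b'_\idle=1$. So \eqref{c3} says that $a'$ and $b'$ vanish on $H\cup Z$. Hence $M'_{H,H}=0$ and $\phi(M')=0$.

By \eqref{c1}, $M_{H,H}=\sum_j\beta_j\eta_j$ with $\sum_j\beta_j=1$. This block has rank $\le1$, so it equals some $\eta_j$. Now \eqref{c4} reads $\phi(M)=\delta_i+\delta'_j$. Since $(a_{Y_1},b_{Y_2})=y(M)=Xc_i$, \eqref{eq:phi} shows that $ij$ is an edge of $\Gamma(X)$. Thus no probe is isolated.

Finally, a rank-1 matrix $M\in W'$ with $M_{G,G}=0$ lies in $W$. Its vector $\beta$ has weight $\le1$ and sum 0, so $M_{H,H}=0$. We have now shown that for every rank-1 matrix in $W'$, the block $M_{H,H}$ is zero or a multiple of $\eta_j$ for a non-isolated task $j$. But every $\eta_j$ occurs as a block in $W$, with $\alpha=e_{(0,0)}-e_{(0,1)}$. Thus no task is isolated.
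\end{proof}

\subsection{Sublinear excess}
\label{small}
To build frames we need the following result. A finite family of nonzero vectors is \textit{connected} if it cannot be divided into two nonempty subfamilies whose spans intersect trivially. Every family can be partitioned into connected parts whose spans form a direct sum.

\begin{lemma}[Lovitz and Petrov {\cite[Theorem 6]{lp}}]
\label{split}
Over any field, a connected family of rank-1 matrices $a_l\otimes b_l$ spans a space of dimension at least $\dim\spn\{a_l\}+\dim\spn\{b_l\}-1$.
\end{lemma}

The \textit{distance} of a rival $V'$ is $j:=\dim V-\dim(V\cap V')$. Since $V'\ne V$ and $\dim V'\le\dim V$, we have $j\ge1$ and $\dim(V+V')\le\dim V+j$.

\begin{lemma}
\label{near}
If the tags are $K$-spread, then no rival of distance $j<K/3$ contains $V_0$.
\end{lemma}
\begin{proof}
Take a basis of the rival $V'$ consisting of rank-1 matrices. Let $M_1,\dots,M_p$ be its members outside $V$; the others are multiples of tags. Put $U_l:=\spn\{M_1,\dots,M_l\}$, and let $I_l$ be the set of tags that have a nonzero coefficient in some element of $U_l\cap V$. We claim that $|I_l|\le2j$, by induction from $I_0=\emptyset$.

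If $U_l\cap V=U_{l-1}\cap V$, there is nothing to prove. Otherwise $M_l\in V+U_{l-1}$, so subtracting from $M_l$ a combination of at most $j$ earlier matrices gives some $A\in V$. Then $U_l\cap V=(U_{l-1}\cap V)+\F A$. Since $\rk(A)\le j+1<K$, the matrix $A$ involves at most $j+1$ tags. So $|I_l|\le3j+1\le K$, and the tags in $I_l$ have independent left factors and independent right factors.

Partition $I_l\cup\{M_1,\dots,M_l\}$ into connected parts whose spans form a direct sum. Every tag in $I_l$ occurs in a linear relation of this family, hence in a relation within its own part. As the tags are independent, every part contains one of $M_1,\dots,M_l$. A part with $\omega$ tags therefore spans dimension $\omega+b$ for some $b\ge1$. Lemma \ref{split} gives $\omega+b\ge2\omega-1$, so $\omega\le2b$. The numbers $b$ add up to $\dim U_l-\dim(U_l\cap V)\le j$, which proves the claim.

Now suppose $V_0\subseteq V'$. The difference of two tags of the same probe lies in $V_0$, so every tag has a nonzero coefficient in some element of $V\cap V'$. This intersection is spanned by $U_p\cap V$ and the tags from our basis. So every tag outside $I_p$ lies in $V'$, and at most $2j$ tags lie outside $V'$.

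On the other hand, the tags span the $j$-dimensional space $V/(V\cap V')$, in which the three tags of each probe coincide. So at least $3j$ tags lie outside $V'$, a contradiction.
\end{proof}

The diagonal tags $\tau_\iota:=e_\iota\otimes e_\iota$ are $K$-spread for every $K$. By Lemma \ref{near}, they form a frame of side $3r$ for any probe system.

We can now start the proof of Theorem \ref{thm:main}. The following setup serves for all $\theta$. We may assume $\eps$ is rational. Take $w,\Delta$ from Lemma \ref{seth} applied to $\eps/2$, and set $\gamma:=\frac1{800w}$. As functions of $n$, put
\[k:=\ceil{\kappa n^\theta},\qquad N_1:=n_1-\ceil{\frac n{\sqrt{\log n}}},\qquad N_2:=\sum_{d\ge2}n_d-\ceil{\frac n{\sqrt{\log n}}},\qquad N:=N_1+N_2.\]
Given a $(w,\Delta)$-formula on $\nu$ variables, with $\nu$ large, choose the least $n\ge2$ with $kN\ge(1+\eps/4)\nu$. The ratio of consecutive values of $kN$ tends to 1, so
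\[k\sum_{d\ne0}n_d=(1+\eps/4+o(1))\nu.\]

Our goal is to produce, in polynomial time each, at most $q^{\eps\nu/4}$ probe systems with frames such that:
\begin{enumerate}[(i)]
\item $g+\sqrt m+s\sqrt N=O(n/\log n)$;
\item if the formula is satisfiable, one of the systems has a connected $\Gamma(X)$;
\item if one of the systems has a $\Gamma(X)$ without isolated vertices, the formula is satisfiable.
\end{enumerate}
This suffices. By (i), Lemmas \ref{embed} and \ref{lift} turn each system into a concise tensor with the required sides and with $n_0=\prod_{d\ne0}n_d-o(n^2)$. By (ii) and (iii), the formula is satisfiable if and only if one of these tensors has rank $\le n_0+k$. An algorithm violating Theorem \ref{thm:main} handles each tensor in $O^*(q^{(1-3\eps/4)\nu})$ time, including $O(\nu)$ repetitions to reduce its error. The total is $O^*(q^{(1-\eps/2)\nu})$, contradicting Lemma \ref{seth}.

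For $\theta<1$, a single system is enough. Place the variables in distinct cells of $X$. Use one probe for each column $i$, with label $e_i$, and the diagonal frame. Use one task for each clause, plus a dummy task. The verifier always accepts the dummy task. It accepts probe $i$ with a clause when some variable in column $i$ makes a literal of that clause true.

If $X$ satisfies the formula, then every probe is adjacent to the dummy task and every clause is adjacent to a probe, which gives (ii). A clause that is not isolated is satisfied by $X$, which gives (iii). Lastly, $g=3k=O(n^\theta)$, $m=O(n^{1+\theta})$ and $s=(\log n)^{O(1)}$, which gives (i). This proves Theorem \ref{thm:main} for $\theta<1$.

\subsection{Extension to superlinear excess}
\label{large}
When $\theta\ge1$, the system above violates (i) twice: the diagonal frame is too large, and there are too many clauses to give each one a task. We replace the frame by a random one, and we check the clauses in batches.

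\begin{lemma}
\label{matching}
If a matrix space contains at least $q^{2l}$ rank-1 matrices whose left factors are pairwise non-parallel and whose right factors are pairwise non-parallel, where $l\ge0$ is an integer, then its dimension is at least $l^2$.
\end{lemma}
\begin{proof}
We use induction; the case $l=0$ is trivial. Take $\mu=q^{2l}$ such matrices. For a uniformly random linear functional $\psi$, the expected number of ordered pairs of left factors $a,a'$ with $\psi(a)=0\ne\psi(a')$ is $\mu(\mu-1)(q-1)/q^2$. Fix a $\psi$ attaining at least this number. It divides the left factors into two nonempty classes, according to whether it vanishes. Each class has size at most $\mu-1$, so each has size at least $\mu/q^2=q^{2l-2}$.

Apply the linear map $a\otimes b\mapsto\psi(a)b$ to the space. The image contains $q^{2l-2}$ distinct nonzero vectors, so it has dimension $\ge2l-1$. The kernel has dimension $\ge(l-1)^2$ by induction.
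\end{proof}

\begin{lemma}
\label{random}
Let $r:=\floor{g^2/\log^4g}$. Suppose at most $r/2$ of the $r$ labels are prescribed, and these span $\F^k$. Choose the other labels and all $u_\iota,v_\iota\in\F^g$ independently and uniformly. Then the tags form a frame with probability $1-o(1)$ as $g\to\infty$.
\end{lemma}
\begin{proof}
Put $K:=\floor{g/(10\log g)}$ and $L:=g/\log^2g$, so that $r=\floor{L^2}$. Throughout, $g$ is large.

\textit{Step 1: the tags are $K$-spread with probability $1-o(1)$.} There are at most $(qg^2)^\omega$ vectors $\alpha\in\F^{3r}$ of weight $\le\omega$, and $(qg^2)^{2K}q^{-g}\le q^{-0.4g}$. So with probability $1-o(1)$, any $2K$ of the $u_\iota$ are independent, and so are any $2K$ of the $v_\iota$. This handles all weights up to $2K$.

Now fix $\alpha$ of weight $\omega>2K$, and put $p:=\min\{\omega,\floor{g/2}\}\ge2K$. Condition on all but $p$ of the $\omega$ terms of $\sum_\iota\alpha_\iota\tau_\iota$, and add those $p$ terms one at a time. Call a step \textit{bad} if it starts from rank $\le3g/4$ and does not increase the rank. This requires $u_\iota$ to lie in the current column space or $v_\iota$ in the current row space, so it has conditional probability at most $2q^{-g/4}$.

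If the final rank is below $K$, then the rank never exceeded $K+p\le3g/4$. Each step changes the rank by at most 1, so at least $(p-K)/2\ge p/4$ steps were bad. The probability of this is at most $2^p(2q^{-g/4})^{p/4}\le q^{-pg/20}$. A union bound finishes the step: for each $\omega\le g/2$ there are at most $(qg^2)^\omega$ vectors $\alpha$, and for all larger weights together there are at most $q^{3r}=q^{o(g^2)}$.

\textit{Step 2: if the tags are $K$-spread and $j\ge K/3$, there are at most $q^{jr/4}$ rivals of distance $j$.} A rival is spanned by $3r$ matrices $a\otimes b$, so there are at most $q^{6gr}$ rivals in all. This settles $j\ge24g$.

Let $j<24g$. For a rival $V'$ of distance $j$, the space $V'':=V+V'$ is spanned by $V$ and at most $j$ rank-1 matrices. So it has $q^{O(g^2)}$ possible values, and $\dim V''\le4L^2$. Fix $V''$. Call a left factor $a\ne0$ \textit{heavy} if $\dim\{b:a\otimes b\in V''\}>L$, and define heavy right factors symmetrically.

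The heavy left factors span dimension less than $h:=\ceil{25\log^2g}$. Otherwise, $h$ independent ones would give a subspace of $V''$ of dimension at least $hL\ge25g$ whose matrices all have rank $\le h$. It would meet $V$ in dimension at least $g$. By row reduction, this intersection would contain a combination of tags of weight at least $g$. That combination has rank at least $K>h$, a contradiction. The same holds for right factors. So the rank-1 matrices of $V''$ with a heavy factor span dimension at most $2hg$.

Next, choose a maximal family of rank-1 matrices in $V''$ with pairwise non-parallel left factors and pairwise non-parallel right factors. By Lemma \ref{matching}, it has fewer than $q^{4L+2}$ members. By maximality, every rank-1 matrix in $V''$ shares a left or right factor with a member, up to scaling. So at most $2q^{5L+2}$ rank-1 matrices in $V''$ have no heavy factor.

A rank-1 basis of $V'$ thus consists of at most $2hg$ matrices with a heavy factor, each having at most $q^{2g}$ possible values, and at most $3r$ others, each having $q^{O(L)}$ possible values. Including the choice of $V''$, the number of rivals is $q^{O(g^2+hg^2+Lr)}=q^{o(Kr)}\le q^{jr/4}$.

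\textit{Step 3: choosing the labels.} Fix $K$-spread tags and a rival $V'$ of distance $j$. Let $\psi:V\to V/(V\cap V')\cong\F^j$ be the quotient map. If $V_0\subseteq V'$, then there is a surjective linear map $\Psi:\F^k\to\F^j$ with $\psi(\tau_{(i,o)})=\Psi c_i$ for all $i,o$. The prescribed labels leave at most one candidate for $\Psi$, and each random label satisfies its equation with probability at most $q^{-j}$. So $V_0\subseteq V'$ has probability at most $q^{-jr/2}$.

Lemma \ref{near} excludes $j<K/3$. By Step 2, the remaining rivals contribute probability at most $\sum_{j\ge K/3}q^{-jr/4}=o(1)$.
\end{proof}

A probe sees only a linear combination of columns, so variables in different columns can hide one another. The next lemma avoids this by leaving a small fraction of the cells empty.

\begin{lemma}
\label{layout}
Fix $w,\Delta$ and $\delta>0$. Given a large $N$ and a $(w,\Delta)$-formula on $\nu\ge N$ variables, we can find in expected polynomial time:
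\begin{itemize}
\item a placement of all but at most $\delta\nu$ variables in distinct cells of an array with $N$ rows and at most $(1+o(1))\nu/N+O(N^{0.03})$ columns, where $o(1)$ refers to $N\to\infty$;
\item a partition of the clauses into $O(\nu/t)$ batches of at most $t$ clauses each, where $N^{1/(700w)}\le t\le N^{0.01}$.
\end{itemize}
Whenever distinct placed variables $x,x'$ occur in one batch, the cell in the row of $x$ and the column of $x'$ is empty.
\end{lemma}
\begin{proof}
We start with a bipartite version of the graph in \cite[Section 2.2]{ams}. Let $\rho:=\floor{\frac{\log N}{100w}}$ and $\Omega:=\{1,\dots,8\}^\rho$, so that $|\Omega|\le N^{0.03/w}$. Let $E$ be the set of pairs $(a,b)\in\Omega^2$ that agree in fewer than $\rho/4$ coordinates. By the law of large numbers, $|E|=(1-o(1))|\Omega|^2$.

The greedy Gilbert--Varshamov construction gives, in $2^{O(\rho)}$ time, a linear code in $\F_2^\rho$ with minimum weight $\ge\rho/4$ and with $t\ge2^{\rho/6}$ codewords. This $t$ lies in the stated range. A codeword acts on $E$ by exchanging the coordinates of $a$ and $b$ on its support. If a nonzero codeword sends $(a,b)$ to $(a',b')$, then $a'$ agrees with $b$ on that support, so $(a',b)\notin E$ and in particular $a'\ne a$. Hence every orbit has size $t$, and
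\begin{equation}
\label{eq:induced}
(a,b)\ne(a',b')\textrm{ in the same orbit}\quad\Rightarrow\quad(a',b)\notin E.
\end{equation}

\textit{Random choices.} Let $P:=\ceil{2w\Delta/\delta}$. Give each variable a \textit{color} $p\in\{1,\dots,P\}$ and a \textit{pair} $(a,b)\in E$, all independently and uniformly. Let $S(x)$ be the set of colors of the other variables that share a clause with $x$. We leave $x$ unplaced if its own color is in $S(x)$. By Markov's inequality, with probability at least $1/2$ this happens to at most $\delta\nu$ variables.

Number the positions within each clause. The \textit{signature} of a clause lists, for each position, the color of the variable and the orbit of its pair. There are $O(N^{0.06})$ possible signatures. Let $\nu_S$ be the expected number of variables with $S(x)=S$, and $m_\sigma$ the expected number of clauses with signature $\sigma$. Consider two kinds of counts:
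\begin{itemize}
\item the number of variables with given $S,p,a,b$, which has mean $\nu_S/(P|E|)$;
\item the number of clauses with a given signature $\sigma$ and a given pair in a given position, which has mean at most $m_\sigma/t$.
\end{itemize}
Each count is a sum of $O(\nu)$ indicators, each independent of all but $O(1)$ others, so it has variance $O(\nu)$. There are $O(N^{0.12})$ counts. By Chebyshev's inequality, with probability $1-o(1)$ none exceeds its mean by more than $\nu^{2/3}$. The means can be computed in polynomial time, so we resample until this event and the previous one both hold.

\textit{The array.} For each color $p$ and each $b\in\Omega$, reserve $B:=\floor{N/(P|\Omega|)}$ rows of type $(p,b)$. For each set of colors $S$ and each $a\in\Omega$, create
\[\ceil{\frac1B\Big(\frac{\nu_S}{P|E|}+\nu^{2/3}\Big)}\]
columns of type $(S,a)$. For $p\notin S$, put the variables with data $S,p,a,b$ in the cells with row type $(p,b)$ and column type $(S,a)$; there are enough such cells. Since $PB|\Omega|=(1-o(1))N$, the number of columns is at most
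\[\frac{|\Omega|\nu}{PB|E|}+2^P|\Omega|\Big(\frac{\nu^{2/3}}B+1\Big)=(1+o(1))\frac\nu N+O(N^{0.03}).\]
Note that a cell is empty if $p\in S$ or $(a,b)\notin E$.

\textit{The batches.} Say that two clauses with the same signature $\sigma$ \textit{conflict} if they have equal pairs in some position. A clause has at most $w(m_\sigma/t+\nu^{2/3})$ conflicts. Greedily partition the clauses of each signature into conflict-free batches. This gives $O(\nu/t+N^{0.06}\nu^{2/3})=O(\nu/t)$ batches. Each has at most $t$ clauses, since their first pairs are distinct members of one orbit.

Let $x\ne x'$ be placed variables occurring in one batch. If they occur in the same position, then they have distinct pairs in one orbit, and \eqref{eq:induced} shows that the cell in question is empty. If they occur in different positions, then the clause of $x'$ contains another variable with the color of $x$. That color is in $S(x')$, so again the cell is empty.
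\end{proof}

We now finish Theorem \ref{thm:main} for $1\le\theta\le1+\gamma$, in the setup of Section \ref{small}. Apply Lemma \ref{layout} with $\delta=\eps/4$. Since $k\ge(1+\eps/4)\nu/N$ and $k\ge n$, the placement fits in $X\in\F^{N\times k}$; any unused columns count as empty. For each of the at most $q^{\eps\nu/4}$ assignments to the unplaced variables, we build a system with a single task and the following probes:
\begin{enumerate}[1.]
\item For each column $i$, there are $\ceil{N/t}$ probes with label $e_i$. Together they check that the empty cells of this column are zero, with at most $t$ cells per probe.
\item For each batch, there is a probe whose label $c$ is the indicator vector of the columns containing the placed variables of the batch. It checks the clauses of the batch. It uses the fixed values of the unplaced variables, and it reads a variable placed in row $p$ as $(Xc)_p$.
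\item Further probes have uniformly random labels and always accept. They bring the total to $r=\floor{g^2/\log^4g}$, where $g:=\ceil{n/\log n}$.
\end{enumerate}
The number of probes of the first two kinds is $O(kN/t)=O(n^{2+\gamma-1/(700w)})$, which is less than $r/2$, and their labels span $\F^k$. So Lemma \ref{random} supplies a frame with probability $1-o(1)$. We use the same labels and frame in every system.

Each probe is described by a list of $O(t)$ constraints on at most $w$ coordinates of $y$ each, and the verifier evaluates this list. So $s=t(\log n)^{O(1)}$, and (i) holds.

With a single task, $\Gamma(X)$ is connected if and only if it has no isolated vertex, if and only if every probe accepts. Suppose the empty cells of $X$ are zero, as the probes of the first kind demand. By the last assertion of Lemma \ref{layout}, each value $(Xc)_p$ read by a probe of the second kind is then the entry of $X$ in the cell of the intended variable. So some $X$ makes every probe accept exactly when the assignment to the unplaced variables extends to a satisfying assignment. This gives (ii) and (iii), and completes the proof of Theorem \ref{thm:main}.

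For Corollary \ref{cor:prune}, apply Theorem \ref{thm:main} to $\eps/2$, with $D=3$, $n_1=n_2=n$ and $k=\ceil{n^{1+\gamma}}$. Conciseness gives $R\le n^2+k=O(n^2)$. For $\gamma':=\gamma/3$ we get $R^{1+\gamma'}=o(kn)$, so the running time in the corollary would be $O(q^{(1-\eps/2)k(n_1+n_2)})$, which the theorem excludes.

\section{A matching algorithm}
It remains to prove Theorem \ref{thm:alg}. Let $W$ be the span of the axis-0 slices of $T$, and put $Q:=q^{\sum_{d\ne0}n_d}$. As in \cite{bdez}, a rank-1 spanned space $W'\supseteq W$ of dimension $n_0+j$ is spanned by $W$ and $j$ rank-1 tensors. So by \eqref{eq:ex}, it suffices to try every set of $j\le k$ rank-1 tensors, up to scaling, and test whether its span together with $W$ is rank-1 spanned.

We prepare all of these tests at once. Enumerate the at most $Q$ rank-1 tensors of shape $n_1\times\dots\times n_{D-1}$, and sort them by their cosets modulo $W$. For each coset that occurs, store a maximal linearly independent set of its rank-1 tensors, which has size at most $n_0+1$. This takes $O^*(Q)$ time and space.

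A candidate $W'$ is a union of at most $q^j$ cosets. It is rank-1 spanned if and only if the stored sets of these cosets span it, which incremental row reduction decides in $O^*(q^j)$ time. Up to scaling there are at most $Q/(q-1)^2$ rank-1 tensors. Since $q/(q-1)^2\le2$, the total cost of the tests is a polynomial times
\[\sum_{0\le j\le k}\frac{q^j}{j!}\Big(\frac Q{(q-1)^2}\Big)^j\le Q^k\sum_{j\ge0}\frac{2^j}{j!}=O(Q^k).\]
As $k\ge1$, this also covers the cost of the table.

\section{Conclusion}
Under SETH, for every fixed finite field, every $D\ge3$ and every constant excess $k\ge1$, the optimal worst-case exponent for Problem \ref{cpd} is $k\sum_{d\ne0}n_d$ when the sides $n_1,\dots,n_{D-1}$ grow in a fixed ratio and $n_0$ is unrestricted. The lower bound extends to slightly superlinear $k$, which for $D=3$ is enough to cover pruning rules that take $q^{O(R)}$ time.

Three questions remain open here. First, Lemma \ref{random} gives frames for nearly quadratic $k$, but the batches of Lemma \ref{layout} are too small to use them, and our $\gamma$ depends on $\eps$. We do not know whether Theorem \ref{thm:main} holds for all $\theta<2$. Second, Theorem \ref{thm:zero} needs $n_1/n_2$ to be large, so it does not cover $k=0$ with $n_1=n_2$. Third, we do not know whether the running time of Theorem \ref{thm:alg} can be reached in polynomial space, even for $k=1$.

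\end{document}
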